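# Tensor Regression with Internal Variation Regularization: A Corrected Error Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Bai, Li and Sui asserts that the error of the Internal Variation (IV) regularized estimator in generalized tensor regression is at most proportional to the tuning parameter. We show that this assertion is false under its stated conditions, so it cannot be proved at full strength. For canonical links and tensors of order at least two, we give a short proof of it for every fixed model in which it is true. These are exactly the models in which the penalty decreases at most linearly with the distance from the true tensor. The proof uses a change of signs, one Taylor expansion and two union bounds. Under an additional stability condition on the decomposition, we obtain the asserted form of the bound with explicit constants, one of which contains the square root of the longest side of the tensor. Without any additional condition, we obtain the rate $(\log p/n)^{1/4}$ for $p$ entries and $n$ observations. At the usual tuning level, neither of the last two results can be improved in general by more than logarithmic factors in its dependence on the side length and the sample size, respectively.

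*Key words and phrases:* CP decomposition, error bound, internal variation, source condition, tensor regression.

## 1. Introduction

Regression on images involves far more coefficients than observations, and its success depends on structural assumptions. Zhou et al. (2013) reduced the dimension through a Canonical Polyadic (CP) decomposition of the coefficient tensor. Wang and Zhu (2017) used total variation to favor piecewise constant coefficient images. Feng et al. (2021) combined these ideas in the Internal Variation (IV) penalty, which multiplies the total variations of the CP factors.

Bai, Li and Sui (preprint), hereafter BLS, extended this penalty to generalized linear models. Their main result, Theorem 3 of that paper, bounds the estimation error by a multiple of the tuning parameter. From it they infer the rate $\sqrt{sR\log(2p)/n}$, where $R$ is the rank, $s$ bounds the number of jumps in a factor, and $p$ is the number of entries. The statement follows the group lasso theory of Blazère et al. (2014). That theory rests on moment bounds for the response, a localization lemma, and concentration for the supremum of a normalized nonlinear empirical process.

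In this paper, we give an elementary proof and determine how far the theorem extends. First, we expand the empirical loss itself, so that only the entries of the score and of the sample Gram matrix need to be controlled. Both devices are standard; see Negahban et al. (2012) and van de Geer and Bühlmann (2009, Section 10.1). The additional observation is that the cone restriction in the eigenvalue condition of BLS can always be met by changing the signs of the factors. No empirical process theory, localization, or cone inequality for the minimizer is then needed.

Second, we show that the theorem lacks a hypothesis. For a fixed model, its conclusion holds if and only if a certain slope $\Gamma$ of the penalty is finite, and we exhibit a $2\times3$ matrix with $\Gamma=\infty$. Finiteness of $\Gamma$ is a variational source condition in the sense of Hofmann et al. (2007). Flemming (2017) proved converse results for such conditions when the penalty is convex, which the IV penalty is not.

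Third, we show that the inferred high-dimensional rate fails even when $R=s=1$. The mechanism is the undersmoothing established by Fan and Guan (2018) for one-dimensional total variation denoising. Both counterexamples concern the statement of BLS. We have not examined the proof in their supplement, and we use none of their lemmas.

Section 2 describes the model and the penalty, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their scope. The lemmas and proofs are given in Section 6.

## 2. Methodology

### 2.1 Notation and Operations

Tensors lie in $\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge2$. Put $p=\prod_dp_d$ and $p_{\max}=\max_dp_d$. We identify a tensor with its vectorization. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a vector $a$, let $(\nabla a)_j=a_{j+1}-a_j$ and $\|a\|_{\rm TV}=\|\nabla a\|_1$.

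A factor array $\boldsymbol a=(a_d^r)_{d\le D,\,r\le R}$, with $a_d^r\in\mathbb R^{p_d}$, represents the tensor
$$[\boldsymbol a]=\sum_{r=1}^Ra_1^r\circ\cdots\circ a_D^r .$$
We write $\|\boldsymbol a\|_2^2=\sum_{r,d}\|a_d^r\|_2^2$. Two arrays are *equivalent* if one is obtained from the other by reordering the $R$ terms and multiplying the factors within each term by scalars with product one.

### 2.2 Model framework

We observe $n$ independent copies of $(y,\mathcal X)$. Given $\mathcal X$, the response has density $\exp\{y\theta-\psi(\theta)\}$ with respect to a fixed measure not concentrated at a point, where $\theta=\langle\mathcal X,\mathcal A^*\rangle$. Thus the link is canonical. A known dispersion can be absorbed into $y$ and $\psi$. As in Theorem 3 of BLS, there are no scalar covariates.

Given positive constants $\underline g,\bar g,\underline t,\bar t$, the parameter space is the compact set
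$$\Omega_{\mathcal A}=\{\boldsymbol a:\ \underline g\le\|a_d^r\|_1\le\bar g,\ \ \underline t\le\|a_d^r\|_{\rm TV}\le\bar t\ \text{ for all }r,d\}.$$
Let $\mathbb T=\{[\boldsymbol a]:\boldsymbol a\in\Omega_{\mathcal A}\}$, $B=R\bar g^D$ and $G=\bar g^{D-1}$. Every $\mathcal A\in\mathbb T$ satisfies $\|\mathcal A\|_1\le B$.

### 2.3 IV regularization

The internal variation of an array, and the penalty that it induces on $\mathbb T$, are
$$V(\boldsymbol a)=\sum_{r=1}^R\prod_{d=1}^D\|a_d^r\|_{\rm TV},\qquad J(\mathcal A)=\min\{V(\boldsymbol a):\boldsymbol a\in\Omega_{\mathcal A},\ [\boldsymbol a]=\mathcal A\}.$$
Equivalent arrays have the same tensor and the same internal variation. We have $0\le J\le R\bar t^D$, and compactness of $\Omega_{\mathcal A}$ makes $J$ lower semicontinuous. Define the slope of the penalty at $\mathcal A^*\in\mathbb T$ by
$$\Gamma=\sup_{\mathcal A\in\mathbb T,\ \mathcal A\ne\mathcal A^*}\frac{\{J(\mathcal A^*)-J(\mathcal A)\}_+}{\|\mathcal A-\mathcal A^*\|_F}.$$
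Although $V$ is Lipschitz on $\Omega_{\mathcal A}$, this slope can be infinite.

**Example 1.** Let $D=R=2$, $\underline g=\underline t=1$, $\bar g=4$, $\bar t=5$, and
$$\mathcal A^*=(3,1)\circ(3,0,1)+(3,-1)\circ(3,0,-1)=\begin{pmatrix}18&0&0\\0&0&2\end{pmatrix}.$$
This array lies in $\Omega_{\mathcal A}$ and has internal variation $2\cdot4+4\cdot4=24$.

Consider any array in $\Omega_{\mathcal A}$ that represents $\mathcal A^*$. Its two factors in the first mode are linearly independent, so both rank-one terms have zero middle column. After deleting that column, write the terms as
$$U=\begin{pmatrix}18\tau&6v\\6w&2\tau'\end{pmatrix},\qquad U'=\begin{pmatrix}18(1-\tau)&-6v\\-6w&2(1-\tau')\end{pmatrix}.$$
Both determinants vanish, so $\tau'=1-\tau$ and $vw=\tau(1-\tau)$. By symmetry, assume $\tau\ge1/2$. Since $\|U\|_1\le\bar g^2=16$, we have $\tau<1$ and
$$16\ge2+16\tau+6(|v|+|w|)\ge2+16\tau+12\sqrt{\tau(1-\tau)}.$$
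The last expression is concave, equals $16$ at $\tau=1/2$, and equals $18$ at $\tau=1$. Hence $\tau=1/2$ and $v=w=\pm1/2$. The array is therefore equivalent to the displayed one, and $J(\mathcal A^*)=24$.

For $x<1$ close to $1$, the factors
$$\frac{4}{3+1/x}\,(3,\pm1/x),\qquad\frac4{3+x}\,(3,0,\pm x),$$
paired with matching signs, form an array in $\Omega_{\mathcal A}$. It represents $\rho_x\mathcal A^*$, where $\rho_x=16/\{16+3(1-x)^2/x\}$, and its internal variation is $6\rho_x(3+x)\le24-6(1-x)$. The penalty falls by at least $6(1-x)$ while the tensor moves by $O\{(1-x)^2\}$. Thus $\Gamma=\infty$.

## 3. Estimation

Let $Q_n(\mathcal A)=n^{-1}\sum_i\{\psi(\langle\mathcal X_i,\mathcal A\rangle)-y_i\langle\mathcal X_i,\mathcal A\rangle\}$. The IV regularized estimator is $\widehat{\mathcal A}=[\widehat{\boldsymbol a}]$, where $\widehat{\boldsymbol a}$ is any minimizer of $Q_n([\boldsymbol a])+\lambda V(\boldsymbol a)$ over $\Omega_{\mathcal A}$. Equivalently,
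$$\widehat{\mathcal A}\in\operatorname*{argmin}_{\mathcal A\in\mathbb T}F(\mathcal A),\qquad F=Q_n+\lambda J.\tag{3.1}$$
The data enter our analysis only through the score and the Gram matrix,
$$\xi=\frac1n\sum_{i=1}^n\{y_i-\psi'(\langle\mathcal X_i,\mathcal A^*\rangle)\}\mathcal X_i,\qquad\widehat\Sigma=\frac1n\sum_{i=1}^n\mathcal X_i\mathcal X_i^\top .$$
We put $\Sigma=E\widehat\Sigma$.

## 4. Theoretical Properties

In this section, we first recall the assertion of BLS. We then give the upper bounds (Theorem 1), characterize the fixed models for which the assertion holds (Theorem 2), and examine its dependence on the dimension (Theorem 3). The following conditions are those of BLS, with their numbering.

**(C3).** $\mathcal A^*=[\boldsymbol a^*]$, and each jump set $S_d^r=\{j:(\nabla a_d^{*r})_j\ne0\}$ has at most $s$ elements.

**(C4).** $\|\mathcal X\|_\infty\le L$ almost surely.

**(C5).** The parameter space is $\Omega_{\mathcal A}$, and it contains $\boldsymbol a^*$.

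**(C6).** There is $k>0$ such that
$$\mathcal H^\top\Sigma\mathcal H\ge k\|\mathcal H\|_F^2-\frac1{8Gn}\tag{4.1}$$
whenever $\mathcal H=[\boldsymbol a^*+\boldsymbol h]-\mathcal A^*$ for some $\boldsymbol h$ with $\boldsymbol a^*+\boldsymbol h\in\Omega_{\mathcal A}$ and
$$(2\underline t^{D-1}-1)\sum_{r,d}\sum_{j\notin S_d^r}|(\nabla h_d^r)_j|\le(2\bar t^{D-1}+1)\sum_{r,d}\sum_{j\in S_d^r}|(\nabla h_d^r)_j|+\sum_{r,d}|h_{d1}^r|+\frac1{8Gn}.\tag{4.2}$$

Let $\Phi(t)=\max_{|x|\le t}\psi'(x)/2$, $M=C_1B+1/n$ and $c_n=\Phi\{L(M+B)\}$. For $K\ge1$, put $u=K^2\log(2p)/n$. BLS assert that C3–C6 imply the existence of constants $C_{L,B},C_1,\dots,C_4$ such that, if
$$\lambda\ge LG\max\Big\{16C_{L,B}\sqrt{2u},\ \tfrac{16}3C_{L,B}\,u,\ 80\,\Phi\{L(2M+B)\}\sqrt{2u}\Big\},\tag{4.3}$$
then, with probability at least $1-(2+C_2)(2p)^{-K^2/2}$,
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le\frac{C_3(C_4+\sqrt s)\sqrt{RD}\,\lambda}{c_nk}.\tag{4.4}$$
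We call this the *BLS bound*. We read it generously: the constants may depend on the entire model, but not on $n$, $K$ or $\lambda$.

When referring to this bound, we assume that its two values of $\Phi$ stay between positive constants as $n$ varies, as they do for normal, binomial and Poisson responses. In Blazère et al. (2014), $c_n$ is instead a minimum of $\psi''/2$. The choice between the two definitions affects only $C_3$.

As (4.3) presupposes, $[-LB,LB]$ lies in the interior of the natural parameter space. Fix $b>0$ such that $I=[-L(B+b),L(B+b)]$ does too; $b=1$ works for the three families above. Define
$$c=\min_I\frac{\psi''}2>0,\qquad\bar c=\max_I\frac{\psi''}2,\qquad C_0=\bar cL^2b+\frac2b+6cBL^2,$$
$$\eta=C_0\max(\sqrt u,u),\qquad\nu=\frac{c\sqrt k}{C_0\sqrt{8G^3}}.$$

To display the roles of $s$, $R$ and $D$, the last part of Theorem 1 uses one further condition.

**(C7).** There is $\gamma>0$ such that every $\boldsymbol a\in\Omega_{\mathcal A}$ is equivalent to an array $\widetilde{\boldsymbol a}$, not necessarily in $\Omega_{\mathcal A}$, with $\|\widetilde{\boldsymbol a}-\boldsymbol a^*\|_2\le\gamma\|[\boldsymbol a]-\mathcal A^*\|_F$.

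The constant $\gamma$ is a global version of the CP condition number of Vannieuwenhoven (2017). Lemma 4 shows that C7 follows from uniqueness of the decomposition and a nondegenerate Jacobian. In particular, it holds if $R=1$, or if $D\ge3$ and the true factors in each mode are linearly independent.

**Theorem 1.** *Suppose C3–C6 hold and $K\ge1$. With probability at least $1-2(2p)^{-K^2}$, the following statements hold for every $\lambda\ge G\eta$.*

*(a) Without further conditions,*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F^2\le\frac{R(2\bar g+\bar t^D)\lambda}{ck}+\frac1{8Gkn}.$$

*(b) If $\Gamma<\infty$, then*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le\frac{(\sqrt p/G+\Gamma+\nu)\lambda}{ck}.$$

*(c) If C7 holds, then*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le\frac{C_3(C_4+\sqrt s)\sqrt{RD}\,\lambda}{ck},\qquad C_3=2\gamma\bar t^{D-1},\quad C_4=\frac{2\gamma\sqrt{p_{\max}}+\nu}{C_3}.$$
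*If moreover $\lambda\ge G\eta\sqrt{p_{\max}}$, the factor $\sqrt{p_{\max}}$ in $C_4$ can be replaced by $1$.*

With $C_{L,B}=C_0/L$, condition (4.3) implies $\lambda\ge G\eta$, and our probability exceeds the asserted one with $C_2=0$. Replacing $c$ by $c_n$ multiplies $C_3$ by at most $\sup_nc_n/c$. Parts (b) and (c) therefore each give the BLS bound. Part (a) preserves the consistency conclusion of BLS under their own conditions. If the other constants are fixed, $\log p=o(n)$, and $\lambda$ is a sufficiently large multiple of $\sqrt{\log p/n}$, the error is $O\{(\log p/n)^{1/4}\}$ with the stated probability.

The next result shows that part (b) covers every fixed model for which the assertion is true.

**Theorem 2.** *Fix a model satisfying C3–C6 for all $n$. If $\Gamma=\infty$, then for all $\ell,C>0$ the estimator with $\lambda=\ell/\sqrt n$ satisfies*
$$\liminf_{n\to\infty}P(\|\widehat{\mathcal A}-\mathcal A^*\|_F\le C\lambda)=0.$$
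*Consequently, the BLS bound holds for the model if and only if $\Gamma<\infty$.*

In Example 1, let the entries of $\mathcal X$ be independent uniform signs, and let the response be normal, binomial or Poisson. Then $\Sigma$ is the identity, and C3–C6 hold with $s=2$ and $L=k=1$. By Theorem 2, no choice of constants makes the BLS bound true for this model.

We finally show that a dependence on the dimension remains even under C7.

**Theorem 3.** *Let $\ell,N$ be positive integers and $q=64\ell^2N$. Let $\mathcal X\in\mathbb R^{2\times q}$ have independent uniform sign entries, and let $y\mid\mathcal X$ be normal with mean $\langle\mathcal X,\mathcal A^*\rangle$ and variance one, where $\mathcal A^*=e_1\circ e_1$. Take $R=1$, $\underline g=\underline t=1/2$ and $\bar g=\bar t=2$. Then C3–C7 hold with $s=L=k=1$ and $\gamma=3$. For $\lambda=\ell/\sqrt n$,*
$$P\Big(\|\widehat{\mathcal A}-\mathcal A^*\|_F\ge\frac{\sqrt q}{2304\,\ell^3}\,\lambda\Big)\ge1-\frac{1600}N-\frac{8q^2}n .$$

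To interpret this result, fix $C_{L,B}$, $C_1$ and $K$, and take $n=100q^2$ and $\ell=\lceil C'\sqrt{\log N}\,\rceil$. For sufficiently large $C'$ and $N$, condition (4.3) holds and $\lambda\asymp\sqrt{\log(2p)/n}$. With probability at least $0.9$, the error is then at least a constant multiple of
$$\frac{\sqrt{p_{\max}}}{(\log p)^{3/2}}\,\lambda\asymp\frac{n^{-1/4}}{\log n}.$$
The rate inferred by BLS would be $\sqrt{\log n/n}$. At this tuning level, the rate in Theorem 1(a) and the factor $\sqrt{p_{\max}}$ in Theorem 1(c) are thus sharp up to logarithms.

## 5. Discussion

The bound of BLS has an elementary proof whenever it holds for a fixed model with canonical link, but it needs two corrections. The penalty must have finite slope at the true tensor, and the constants cannot all be free of the dimension.

We have used C5 and C6 as printed. Elsewhere, BLS normalize the first entries of the factors in the first $D-1$ modes. If that normalization is added to $\Omega_{\mathcal A}$, the sign changes in Lemma 1 and the array in Example 1 are unavailable. Theorem 1 then holds with the same proof, provided that (4.1) is assumed for all feasible differences. The lower bound in Theorem 3 is unaffected by this normalization, or by removing the constraints in C5. All results concern global minimizers, and we have not determined the best rate obtainable with a larger tuning parameter.

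## 6. Supplementary Material

Sections S.1 and S.2 contain the complete proof of Theorem 1. Section S.3 verifies C7, and Sections S.4 and S.5 prove the negative results.

### S.1 Lemmas

**Lemma 1.** *Under C3, C5 and C6, inequality (4.1) holds for $\mathcal H=\mathcal A-\mathcal A^*$ for every $\mathcal A\in\mathbb T$.*

*Proof.* Write $\mathcal A=[\boldsymbol a]$ with $\boldsymbol a\in\Omega_{\mathcal A}$. Draw signs $\sigma_1,\dots,\sigma_D$ uniformly subject to $\prod_d\sigma_d=1$. The array $(\sigma_da_d^r)$ also lies in $\Omega_{\mathcal A}$ and represents $\mathcal A$. Put $h_d^r=\sigma_da_d^r-a_d^{*r}$.

Outside $S_d^r$ we have $|\nabla h_d^r|=|\nabla a_d^r|$, so the left side of (4.2) is at most $2RD\,\underline t^{D-1}\bar t$. Since $D\ge2$, each $\sigma_d$ has mean zero, and hence $E|(\nabla h_d^r)_j|\ge|(\nabla a_d^{*r})_j|$. The right side of (4.2) therefore has mean at least $2RD\,\bar t^{D-1}\underline t\ge2RD\,\underline t^{D-1}\bar t$. Some choice of signs satisfies (4.2), and C6 applies. ∎

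**Lemma 2.** *Under C4 and C5, with probability at least $1-2(2p)^{-K^2}$,*
$$\|\xi\|_\infty+2cB\|\widehat\Sigma-\Sigma\|_\infty\le\eta.$$

*Proof.* Let $X$ be an entry of $\mathcal X$. Since $|\theta|\le LB$, for $|t|\le b$ we have
$$E\big[e^{tX\{y-\psi'(\theta)\}}\mid\mathcal X\big]=e^{\psi(\theta+tX)-\psi(\theta)-tX\psi'(\theta)}\le e^{\bar cL^2t^2}.$$
Take $t=b\min(\sqrt u,1)$ and $z=(\bar cL^2b+2/b)\max(\sqrt u,u)$. Markov's inequality gives
$$P(\pm\xi_j>z)\le e^{n\bar cL^2t^2-ntz}\le e^{-2nu}.$$
Thus $P(\|\xi\|_\infty>z)\le(2p)^{1-2K^2}\le(2p)^{-K^2}$.

By Hoeffding's (1963) inequality, an average of $n$ independent variables in $[-m,m]$ differs from its mean by more than $x$ with probability at most $2e^{-nx^2/(2m^2)}$. Taking $m=L^2$ gives
$$P(\|\widehat\Sigma-\Sigma\|_\infty>3L^2\sqrt u)\le2p^2e^{-9nu/2}\le(2p)^{-K^2}.$$
Finally, $z+6cBL^2\sqrt u\le\eta$. ∎

The next lemma is needed only for Theorem 1(c).

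**Lemma 3.** *Under C3, C5 and C7, every $\mathcal H=\mathcal A-\mathcal A^*$ with $\mathcal A\in\mathbb T$ satisfies $\|\mathcal H\|_1\le2G\gamma\sqrt{RDp_{\max}}\,\|\mathcal H\|_F$. Moreover, $\Gamma\le2\gamma\bar t^{D-1}\sqrt{RDs}$.*

*Proof.* Apply C7 to an array attaining $J(\mathcal A)$, and put $\boldsymbol h=\widetilde{\boldsymbol a}-\boldsymbol a^*$, so that $\|\boldsymbol h\|_2\le\gamma\|\mathcal H\|_F$. Let $x_r=\sum_d\|h_d^r\|_1/\bar g$. Expanding the outer product shows that the $r$th rank-one terms of $\widetilde{\boldsymbol a}$ and $\boldsymbol a^*$ differ in $\ell_1$ norm by at most
$$\prod_d(\bar g+\|h_d^r\|_1)-\bar g^D\le\bar g^D(e^{x_r}-1).$$
They also differ by at most $2\bar g^D$, because rescaling does not change a term. Since $\min(e^x-1,2)\le2x$ for $x\ge0$,
$$\|\mathcal H\|_1\le2G\sum_{r,d}\|h_d^r\|_1\le2G\sqrt{RDp_{\max}}\,\|\boldsymbol h\|_2 .$$

For numbers $t_d\ge0$ and $0\le t_d^*\le\bar t$, replacing $t_d$ by $\min(t_d,t_d^*)$ and telescoping gives $\prod_dt_d^*-\prod_dt_d\le\bar t^{D-1}\sum_d(t_d^*-t_d)_+$. Also,
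$$\|a_d^{*r}\|_{\rm TV}-\|\widetilde a_d^r\|_{\rm TV}\le\sum_{j\in S_d^r}|(\nabla h_d^r)_j|\le2\sqrt s\,\|h_d^r\|_2 .$$
Hence $J(\mathcal A^*)-J(\mathcal A)\le V(\boldsymbol a^*)-V(\widetilde{\boldsymbol a})\le2\bar t^{D-1}\sqrt{RDs}\,\|\boldsymbol h\|_2$. ∎

### S.2 Proof of Theorem 1

For $\mathcal A\in\mathbb T$, all linear predictors lie in $[-LB,LB]$. With $\mathcal H=\mathcal A-\mathcal A^*$, Taylor's formula gives
$$c\,\mathcal H^\top\widehat\Sigma\mathcal H\le Q_n(\mathcal A)-Q_n(\mathcal A^*)+\langle\xi,\mathcal H\rangle\le\bar c\,\mathcal H^\top\widehat\Sigma\mathcal H.\tag{S.1}$$
Take $\mathcal A=\widehat{\mathcal A}$ and work on the event of Lemma 2. We use Lemma 1 and $\|\mathcal H\|_1\le2B$ in the first line below, and (S.1) and (3.1) in the second:
$$\begin{aligned}ck\|\mathcal H\|_F^2-\frac c{8Gn}&\le c\,\mathcal H^\top\widehat\Sigma\mathcal H+2cB\|\widehat\Sigma-\Sigma\|_\infty\|\mathcal H\|_1\\&\le\eta\|\mathcal H\|_1+\lambda\{J(\mathcal A^*)-J(\widehat{\mathcal A})\}.\end{aligned}\tag{S.2}$$
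Part (a) follows from $\eta\le\lambda/G$, $\|\mathcal H\|_1\le2B$ and $0\le J\le R\bar t^D$.

Suppose now that $\|\mathcal H\|_1\le\Lambda\|\mathcal H\|_F$. The right side of (S.2) is then at most $(\eta\Lambda+\lambda\Gamma)\|\mathcal H\|_F$. For nonnegative numbers, $x^2\le\alpha x+\beta$ implies $x\le\alpha+\sqrt\beta$. Since $\lambda\ge GC_0/\sqrt n$, we obtain
$$\|\mathcal H\|_F\le\frac{\eta\Lambda+\lambda\Gamma}{ck}+\frac1{\sqrt{8Gkn}}\le\frac{\eta\Lambda+\lambda(\Gamma+\nu)}{ck}.$$
Taking $\Lambda=\sqrt p$ proves (b). Taking $\Lambda$ and the bound on $\Gamma$ from Lemma 3 proves both statements in (c). ∎

### S.3 Verification of Condition C7

Let $\mathbb H=\{\boldsymbol h:\langle h_d^r,a_d^{*r}\rangle=0\text{ for all }r\text{ and all }d<D\}$.

**Lemma 4.** *Assume C5. Suppose that every array in $\Omega_{\mathcal A}$ representing $\mathcal A^*$ is equivalent to $\boldsymbol a^*$, and that the derivative of $\boldsymbol a\mapsto[\boldsymbol a]$ at $\boldsymbol a^*$ is injective on $\mathbb H$. Then C7 holds. Both hypotheses hold if $R=1$, or if $D\ge3$ and $a_d^{*1},\dots,a_d^{*R}$ are linearly independent for each $d$.*

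*Proof.* If C7 fails, there are $\boldsymbol a_m\in\Omega_{\mathcal A}$ such that every array equivalent to $\boldsymbol a_m$ is farther than $m\|[\boldsymbol a_m]-\mathcal A^*\|_F$ from $\boldsymbol a^*$. Boundedness gives $[\boldsymbol a_m]\to\mathcal A^*$. By compactness and uniqueness, after passing to a subsequence and applying a fixed reordering and rescaling, we have $\boldsymbol a_m\to\boldsymbol a^*$. A further rescaling, by scalars tending to one, puts $\boldsymbol a_m-\boldsymbol a^*$ in $\mathbb H$. Injectivity now gives $\|\boldsymbol a_m-\boldsymbol a^*\|_2=O(\|[\boldsymbol a_m]-\mathcal A^*\|_F)$, a contradiction.

Uniqueness is immediate for $R=1$. For $R\ge2$, we use Kruskal's theorem in the form of Sidiropoulos and Bro (2000): if every $k_d$ of the factors in mode $d$ are linearly independent and $\sum_dk_d\ge2R+D-1$, then the $R$-term decomposition is unique up to equivalence. It applies with $k_d=R$ when $D\ge3$.

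To find the kernel of the derivative in either case, change bases so that $a_d^{*r}=e_r$. Consider the derivative in direction $\boldsymbol h$. Its entry with index $j\ne r$ in position $d$ and index $r$ elsewhere is $h_{dj}^r$, and its $(r,\dots,r)$ entry is $\sum_dh_{dr}^r$. A kernel vector therefore has $h_d^r=t_d^ra_d^{*r}$ with $\sum_dt_d^r=0$. This description does not depend on the bases, and the only such vector in $\mathbb H$ is zero. ∎

### S.4 Proof of Theorem 2

Suppose that the lower limit is positive for some $\ell$ and $C$. We show that $\Gamma<\infty$.

Put $n=4^j$ and $\lambda_j=\ell2^{-j}$. We have $E\|\xi\|_F^2\le2\bar cL^2p/n$. By Markov's inequality, after enlarging $C$, the inequalities
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le C\lambda_j,\qquad\|\xi\|_F\le C\lambda_j,\qquad\max_i\|\mathcal X_i\|_\infty\le L$$
hold together with positive probability for every $j\ge j_0$. For each such $j$, choose one sample on which they hold, and let $\mathcal A_j$ be its estimate.

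For any $\mathcal A\in\mathbb T$, with $\delta=\|\mathcal A-\mathcal A^*\|_F$, minimality and (S.1) give
$$\lambda_j\{J(\mathcal A_j)-J(\mathcal A)\}\le Q_n(\mathcal A)-Q_n(\mathcal A_j)\le C\lambda_j\delta+\bar cL^2p\,\delta^2+C^2\lambda_j^2.$$
Hence, with primed constants independent of $j$ and $\mathcal A$,
$$J(\mathcal A_j)-J(\mathcal A)\le C'(\lambda_j+\delta^2/\lambda_j).\tag{S.3}$$
Applying (S.3) at index $j+1$ with $\mathcal A=\mathcal A_j$ yields $J(\mathcal A_{j+1})-J(\mathcal A_j)\le C''\lambda_j$. Since $\mathcal A_j\to\mathcal A^*$ and $J$ is lower semicontinuous, summing gives $J(\mathcal A^*)\le J(\mathcal A_j)+2C''\lambda_j$. Combining this with (S.3), we obtain
$$J(\mathcal A^*)-J(\mathcal A)\le C'''(\lambda_j+\delta^2/\lambda_j)\qquad(j\ge j_0).$$
If $0<\delta\le\lambda_{j_0}$, choose $j$ with $\lambda_j/2<\delta\le\lambda_j$, so that the right side is at most $3C'''\delta$. If $\delta>\lambda_{j_0}$, the left side is at most $R\bar t^D\delta/\lambda_{j_0}$. Thus $\Gamma<\infty$.

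For the equivalence, Theorem 1(b) gives sufficiency. Conversely, suppose that the BLS bound holds. Choose $K$ so that its probability exceeds $1/2$. The right side of (4.3) is $O(n^{-1/2})$, so $\lambda=\ell/\sqrt n$ is admissible for a large enough $\ell$. The right side of (4.4) is $O(\lambda)$. The lower limit is therefore positive for some $C$, and $\Gamma<\infty$. ∎

### S.5 Proof of Theorem 3

*The conditions.* Conditions C3–C6 are immediate, since $\Sigma$ is the identity matrix $\mathbf I$. For C7, write $\mathcal A=a\circ a'$ with $\|a'\|_2=1$ and $a_1'\ge0$, and put $\delta=\|\mathcal A-\mathcal A^*\|_F$. The first row of $\mathcal A$ is a multiple of $a'$, so
$$\delta^2\ge1-(a_1')^2\ge\|a'-e_1\|_2^2/2.$$
Also, $\|a-e_1\|_2=\|(a-e_1)\circ a'\|_F\le(1+\sqrt2)\delta$. Since $2+(1+\sqrt2)^2<9$, we may take $\gamma=3$.

*A likely event.* We may assume $N\ge1600$ and $n\ge8q^2$. Given the design, $Z=\sqrt n\,\xi$ is centered normal with covariance $\widehat\Sigma$. On a possibly enlarged probability space, write $Z=\widehat\Sigma^{1/2}Z'$, with $Z'$ standard normal and independent of the design. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,
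$$E\|Z-Z'\|_F^2\le E\|\widehat\Sigma-\mathbf I\|_F^2\le4q^2/n.$$
Split the first row of $Z'$ into $N$ consecutive blocks of length $64\ell^2$, with sums $W_1,\dots,W_N$. The variables $|W_i|/(8\ell)$ are independent, with mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. By the Markov and Chebyshev inequalities, the four bounds
$$\|\widehat\Sigma-\mathbf I\|_F\le1,\qquad\|Z-Z'\|_F\le1,\qquad\|Z'\|_F\le2\sqrt q,\qquad\sum_i|W_i|\ge6.2\,\ell N$$
fail with probabilities at most $4q^2/n$, $4q^2/n$, $1/q$ and $700/N$, respectively. We work on the event where all four hold, which has at least the stated probability.

*A competitor.* Let $v\in\{\pm1\}^q$ equal the sign of $W_i$ on block $i$. Then $\|v\|_2^2=q$, $\|v\|_{\rm TV}\le2N$, and
$$\langle Z,e_1\circ v\rangle\ge6.2\,\ell N-8\ell\sqrt N\ge6\ell N.$$
The vector $v/(32\ell\sqrt n)$ has $\ell_1$ norm at most $1/32$ and total variation at most $1/16$. Hence $\mathcal A'=e_1\circ\{e_1+v/(32\ell\sqrt n)\}$ belongs to $\mathbb T$. Here $c=\bar c=1/2$, and the eigenvalues of $\widehat\Sigma$ are at most $2$. By (S.1),
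$$n\{F(\mathcal A')-F(\mathcal A^*)\}\le\frac q{(32\ell)^2}-\frac{6\ell N}{32\ell}+\frac{2\ell N}{32\ell}=-\frac N{16}.\tag{S.4}$$

*Conclusion.* Every rank-one $\mathcal A\in\mathbb T$ satisfies
$$J(\mathcal A)\ge|\mathcal A_{11}-\mathcal A_{12}-\mathcal A_{21}+\mathcal A_{22}|\ge1-2\|\mathcal A-\mathcal A^*\|_F,$$
while $J(\mathcal A^*)=1$. Using (S.1) and $\|Z\|_F+2\ell\le18\ell\sqrt N$, we get
$$n\{F(\widehat{\mathcal A})-F(\mathcal A^*)\}\ge-18\ell\sqrt{Nn}\,\|\widehat{\mathcal A}-\mathcal A^*\|_F .$$
Since $F(\widehat{\mathcal A})\le F(\mathcal A')$, comparison with (S.4) gives
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\ge\frac{\sqrt N}{288\,\ell\sqrt n}=\frac{\sqrt q}{2304\,\ell^3}\,\lambda.\qquad∎$$
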